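\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\DeclareMathOperator{\MPN}{MPN}
\DeclareMathOperator{\MDN}{MDN}

\title{A Short Proof of Minimality for\\ Minimal Proof Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Minimal Proof Search (MPS) is Saffidine's best-first model checker for Multi-agent Modal Logic K.
Its main guarantee is that, on finitely branching models, it terminates with a proof or disproof of minimal cost.
The cost may be built from any increasing aggregators that are finite exactly on finite arguments.

We give a short, self-contained proof of this theorem, for the same costs and for arbitrary tie-breaking.
Atoms, negations, conjunctions and boxes are treated as a single type of node, and the argument reduces to two brief inductions.

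The original article also asserts that MPS explores no more than any purely exploratory algorithm with the same guarantee.
We show that this further assertion is false: there are inputs on which such an algorithm makes twelve expansions while MPS makes arbitrarily many.
\end{abstract}

\section{Introduction}

Many questions about perfect information games can be phrased as model checking problems in Multi-agent Modal Logic K (MMLK).
The answer to such a problem is supported by a proof or a disproof, which one would like to be small.
Saffidine introduced Minimal Proof Search (MPS) for this purpose, and showed that it terminates with a (dis)proof of minimal cost~\cite[Theorems 1 and 2]{Saffidine2012}.

In this article we give a simpler proof of that result.
The hypotheses are the original ones: cost aggregators are increasing and are finite exactly on finite arguments, and the model is finitely branching, which is implicit in~\cite{Saffidine2012}.
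The original argument takes seven propositions and a lemma.
It uses five structural inductions that distinguish the connectives, a well-founded order on lists of formulas, and a separate, sketched analysis of the selection policy.

Three changes shorten it.
First, every node, whatever its connective, is settled either by proving all its children or by disproving one of them, so one pair of equations covers all cases.
Second, a single statement about the iteration that solves a node gives both the (dis)proof and its cost. It does the work of Props.~4, 5 and~7 of~\cite{Saffidine2012}.
Third, we regard the search as marking nodes in a fixed finite tree.
Termination is then a matter of counting, and the heuristics need no admissibility proof of their own.

The closest earlier argument is Saffidine's.
In particular, the remark that one effort number stays constant when a node becomes solved occurs in the sketch for his Prop.~7. Our step is to organize the whole induction around it.
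Exchanging the roles of the two numbers to avoid case distinctions is modelled on the negamax form of Proof Number Search~\cite{Allis1994,Nagai2002}.
The lower bound is the usual derivation of admissibility from consistency in heuristic search~\cite{Pearl1984}.

MPS is also related to AO*, which finds minimal solutions in And/Or graphs~\cite{Martelli1973,Pearl1984}, and Gao has described proof number search with two heuristics as a version of AO*~\cite{Gao2021}.
However, AO* declares an Or node solved when a \emph{cheapest} child is solved, whereas MPS accepts \emph{any} solved child.
That this does no harm is the main thing to prove. We use no result on AO*.

Saffidine finally states, with an informal argument, that MPS is optimal in the amount of exploration~\cite[Theorem 3]{Saffidine2012}.
That statement is false, and we give a counterexample.
It exploits an effect known for AO*: the work depends on which child of an And node is tried first~\cite[Fig.~3]{Gao2021}.

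Section~\ref{sec:definitions} sets up the logic and its (dis)proofs, and Sect.~\ref{sec:mps} describes the costs and the algorithm.
Section~\ref{sec:theory} contains the proofs of correctness and minimality, followed by the counterexample.

\section{Definitions}
\label{sec:definitions}

The objects in this section and the next are those of~\cite{Saffidine2012}, written in a uniform notation.

\subsection{Game Automata}

\begin{definition}
A \emph{game automaton} consists of a set $P$ of atoms, a finite set $\Sigma$ of agents, a set $Q$ of states, a labelling $\pi : Q \to 2^P$, and a transition function $\delta : Q \times \Sigma \to 2^Q$.
\end{definition}

We assume throughout that each $\delta(q,a)$ is finite, as is needed for MPS to list it during an expansion.
The set $Q$ may be infinite.

\subsection{Multi-agent Modal Logic K and Model Checking}

\begin{definition}
The \emph{formulas} of MMLK are given by $\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \Box_a\phi$, with $p \in P$ and $a \in \Sigma$.
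We put $q \models p$ when $p \in \pi(q)$, and $q \models \Box_a\psi$ when $q' \models \psi$ for all $q' \in \delta(q,a)$.
Negation and conjunction have their Boolean meaning.
\end{definition}

The \emph{model checking problem} with input $(q,\phi)$ asks whether $q \models \phi$.

\subsection{Proofs and Counterexamples}

The \emph{unfolding} $U$ of an input is the tree whose root $r$ is labelled by the input, and in which each node $n$ has the set of children $C(n)$ given in Table~\ref{tab:nodes}.\footnote{A conjunction has two children even if its conjuncts coincide, as in the pseudo-code of~\cite{Saffidine2012}.}
It is finite, because branching is finite and formulas get shorter along each branch.

\begin{table}
\centering
\caption{The nodes of the unfolding. The last column is explained in Sect.~\ref{sec:cost}.}
\label{tab:nodes}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\toprule
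Label of $n$ & Labels of the children & Sign & $A_n(X)$\\
\midrule
$(q,p)$, $p \in \pi(q)$ & none & $+$ & $k(p)+\sum X$\\
$(q,p)$, $p \notin \pi(q)$ & none & $-$ & $k(p)+\sum X$\\
$(q,\neg\psi)$ & $(q,\psi)$ & $-$ & $\sum X$\\
$(q,\psi_1\wedge\psi_2)$ & $(q,\psi_1)$ and $(q,\psi_2)$ & $+$ & $A_\wedge(X)$\\
$(q,\Box_a\psi)$ & $(q',\psi)$ for $q' \in \delta(q,a)$ & $+$ & $A_\Box(a,X)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
\label{def:certificate}
A \emph{certificate} at a node $n$ is a subtree of $U$ of one of two kinds.
\begin{itemize}
\item A \emph{universal} certificate consists of $n$ and a proof at every child of $n$.
\item An \emph{existential} certificate consists of $n$ and a disproof at one child of $n$.
\end{itemize}
If $n$ has sign $+$, its universal certificates are called \emph{proofs} and its existential certificates \emph{disproofs}.
If $n$ has sign $-$, the two names are exchanged.
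\end{definition}

Read row by row, this is the definition of (dis)proofs in~\cite{Saffidine2012}.
For instance, a false atom is its own disproof and has no proof, and a disproof of a negation is a proof of its only child.
The clauses are also those defining $\models$, so a node $(q,\phi)$ has a proof exactly when $q \models \phi$, and a disproof exactly when $q \not\models \phi$.

\section{Minimal Proof Search}
\label{sec:mps}

\subsection{Cost Functions}
\label{sec:cost}

Collections of costs are always multisets.
An \emph{aggregator} is a map $A$ from finite multisets over $[0,\infty]$ to $[0,\infty]$ such that
\begin{gather}
A(X) \le A(X\cup\{x\}) \le A(X\cup\{y\}) \quad\text{whenever } x \le y, \label{eq:mono}\\
A(X)=\infty \quad\text{if and only if}\quad \infty\in X. \label{eq:finite}
\end{gather}
A \emph{cost function} is specified by base costs $k : P \to [0,\infty)$, an aggregator $A_\wedge$, and an aggregator $A_\Box(a,\cdot)$ for each agent $a$.
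Table~\ref{tab:nodes} then assigns an aggregator $A_n$ to every node.
The \emph{cost} of a certificate $m$ at $n$ is $K(m)=A_n(X)$, where $X$ collects the costs of the certificates that $m$ uses at children of $n$.
Thus an atom $p$ costs $k(p)$, and negation is free.

The search starts from estimates $I(\phi)$ and $J(\phi)$ of the costs of proving and disproving $\phi$. They are given in Table~\ref{tab:heuristic}.

\begin{table}
\centering
\caption{Initial estimates.}
\label{tab:heuristic}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\toprule
$\phi$ & $I(\phi)$ & $J(\phi)$\\
\midrule
$p$ & $k(p)$ & $k(p)$\\
$\neg\psi$ & $J(\psi)$ & $I(\psi)$\\
$\psi_1\wedge\psi_2$ & $A_\wedge(\{I(\psi_1),I(\psi_2)\})$ & $\min_i A_\wedge(\{J(\psi_i)\})$\\
$\Box_a\psi$ & $A_\Box(a,\emptyset)$ & $A_\Box(a,\{J(\psi)\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Best First Search Framework}

The algorithm marks nodes of $U$ as \emph{expanded}, parents before children. Initially no node is marked.
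Each node $n$ has a \emph{minimal proof number} $\MPN(n)$ and a \emph{minimal disproof number} $\MDN(n)$.
We also name these two numbers after the kind of certificate they concern:
the pair $(u(n),e(n))$ is $(\MPN(n),\MDN(n))$ if $n$ has sign $+$, and $(\MDN(n),\MPN(n))$ if it has sign $-$.

An unexpanded node with formula $\phi$ has $\MPN(n)=I(\phi)$ and $\MDN(n)=J(\phi)$.
An expanded node has
\begin{equation}
\label{eq:update}
u(n)=A_n(\{\MPN(c) \mid c\in C(n)\}), \qquad
e(n)=\min_{c\in C(n)} A_n(\{\MDN(c)\}),
\end{equation}
where $\min\emptyset=\infty$.
A node is \emph{solved} when one of its numbers is infinite.
As long as $r$ is unsolved, MPS repeats the following \emph{iteration}.
\begin{enumerate}
\item Descend from $r$. At each expanded node $n$, select a child attaining the minimum in~\eqref{eq:update}, breaking ties arbitrarily.
\item Expand the first unexpanded node reached.
\item Recompute the numbers along the path of the descent, from the bottom up.
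\end{enumerate}
It then returns the \emph{explored tree}, which consists of $r$ and the children of all expanded nodes.
Only this part of $U$ is ever stored.
We say that a certificate is \emph{found} once all its nodes are expanded. It then lies in the explored tree.

Substituting the rows of Table~\ref{tab:nodes} into~\eqref{eq:update} gives the terminal values, update rules and selection policy of~\cite[Tables 3--5]{Saffidine2012}.
The pseudo-code there resumes the descent at the first node whose numbers an update leaves unchanged.
The selections above that node remain valid, so this shortcut is one way of breaking ties.

The next lemma is the only step of the minimality proof that looks at individual connectives.

\begin{lemma}
\label{lem:initial}
An unexpanded node $n$ has finite numbers, and satisfies both parts of~\eqref{eq:update} with $\le$ in place of $=$.
If it has no children, then $u(n)=A_n(\emptyset)$.
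\end{lemma}
\begin{proof}
By~\eqref{eq:finite}, Table~\ref{tab:heuristic} produces only finite values.
The children of $n$ are unexpanded, so for negations and conjunctions the table says precisely that~\eqref{eq:update} holds.
For atoms and boxes it gives $u(n)=A_n(\emptyset)$, which is the least value of $A_n$ by~\eqref{eq:mono}.
In these two cases each term of the minimum, if there is any, equals $e(n)$.
\qed
\end{proof}

\section{Properties of MPS}
\label{sec:theory}

\subsection{Correctness of the Algorithm}

Fix an input, a cost function and a run of MPS.
As in~\cite{Saffidine2012}, we first check that the descent avoids solved nodes.

\begin{proposition}
\label{prop:descent}
Every descent visits only unsolved nodes and reaches an unexpanded node.
\end{proposition}
\begin{proof}
The root is unsolved. Let $n$ be expanded and unsolved.
Since $e(n)$ is finite, there is a child to select, and its $\MDN$ is finite.
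Since $u(n)$ is finite, so is the $\MPN$ of that child.
\qed
\end{proof}

Hence each iteration expands a new node, and MPS stops after at most $|U|$ iterations.
Moreover, an iteration changes numbers only along its descent, so \emph{the numbers of a solved node never change again}.

\begin{proposition}
\label{prop:solving}
The iteration that solves a node $n$ leaves one of its two numbers unchanged.
At the end of that iteration, this number is the cost of a found certificate at $n$ of the corresponding kind.
\end{proposition}
\begin{proof}
We use induction on the height of $n$ in $U$. Note that an unchanged number is finite, since $n$ was unsolved before.

Suppose first that the iteration expands $n$ itself.
Any children of $n$ still have finite numbers, so by~\eqref{eq:finite} and~\eqref{eq:update} it can become solved only by having no children.
Then $n$ alone is a universal certificate.
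Its cost $A_n(\emptyset)$ is the value of $u(n)$ after the iteration and, by Lemma~\ref{lem:initial}, before it.

Otherwise~\eqref{eq:update} holds at $n$ both before and after the iteration, and among its children only the selected child $c$ can change.
One of two things happens.
\begin{itemize}
\item \emph{$u(n)$ becomes infinite.}
Then $\MPN(c)$ has just become infinite.
By induction, $\MDN(c)$ is unchanged and is the cost of a found disproof at $c$.
No term of the minimum in~\eqref{eq:update} has changed, and $c$ was selected because it attained that minimum.
So $e(n)=A_n(\{\MDN(c)\})$ before and after.
This is the cost of the existential certificate formed by $n$ and that disproof.

\item \emph{$e(n)$ becomes infinite.}
Then every child has infinite $\MDN$, and was solved by this iteration or an earlier one.
By induction, and because solved nodes do not change, the $\MPN$ of each child is unchanged and is the cost of a found proof at that child.
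So $u(n)$ is unchanged, and is the cost of the universal certificate formed by $n$ and these proofs.
\qed
\end{itemize}
\end{proof}

The last iteration solves the root, which gives the first theorem.

\begin{theorem}
\label{thm:correctness}
For every finitely branching game automaton, input $(q,\phi)$, cost function and tie-breaking, MPS stops after at most $|U|$ iterations.
The tree it returns contains a proof or a disproof of $q \models \phi$.
\end{theorem}

\subsection{Minimality of the (Dis)Proofs}

It remains to compare the certificate just obtained with all others, found or not.

\begin{proposition}
\label{prop:bound}
After any number of iterations, each node $n$ of $U$ satisfies $u(n)\le K(m)$ for every universal certificate $m$ at $n$, and $e(n)\le K(m)$ for every existential one.
Equivalently, $\MPN(n)$ is a lower bound on the costs of proofs at $n$, and $\MDN(n)$ on the costs of disproofs.
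\end{proposition}
\begin{proof}
By Lemma~\ref{lem:initial}, \eqref{eq:update} holds with $\le$ at every node, expanded or not.
Write $m_c$ for the certificate that $m$ uses at a child $c$.
By induction on the height of $n$ and by~\eqref{eq:mono}, if $m$ is universal then
\[
u(n)\le A_n(\{\MPN(c)\mid c\in C(n)\})\le A_n(\{K(m_c)\mid c\in C(n)\})=K(m).
\]
If $m$ is existential and uses the child $c$, then in the same way
$e(n)\le A_n(\{\MDN(c)\})\le A_n(\{K(m_c)\})=K(m)$.
\qed
\end{proof}

\begin{theorem}
\label{thm:minimality}
Under the hypotheses of Theorem~\ref{thm:correctness}, the tree returned by MPS contains a (dis)proof of $q \models \phi$ whose cost is minimal among all (dis)proofs of $q \models \phi$.
\end{theorem}
\begin{proof}
By Prop.~\ref{prop:solving}, the tree contains a proof at $r$ of cost $\MPN(r)$ or a disproof at $r$ of cost $\MDN(r)$.
By Prop.~\ref{prop:bound}, no proof, respectively no disproof, costs less.
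\qed
\end{proof}

\subsection{Non-optimality of the Algorithm}

In~\cite{Saffidine2012}, an algorithm is called \emph{purely exploratory} if it returns structurally the same tree on every input that can be substituted for the actual one in the returned tree.
Theorem~3 there asserts the following.
If such an algorithm always returns a solved tree containing a minimal (dis)proof, then MPS, with suitable tie-breaking, can return that tree or a subtree of it.

Substitution is left informal in~\cite{Saffidine2012}, so we give our competitor very little information.
It is deterministic and sees only what its own expansions reveal: the main connective of the expanded node, its list of children and, for an atom, its truth value.
It uses no costs, transpositions or domain knowledge.
Such an algorithm behaves identically on all inputs that agree on these observations.
It is thus purely exploratory for the same reason as depth-first search, which~\cite{Saffidine2012} gives as an example.

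\begin{theorem}
\label{thm:counterexample}
There is a purely exploratory algorithm $B$ with the following properties.
\begin{enumerate}
\item For every finitely branching input and every cost function, $B$ returns a solved tree containing a (dis)proof of minimal cost.
\item Let the cost of a certificate be its number of box nodes.
For each $N\ge1$ there is an input on which $B$ makes $12$ expansions, while every run of MPS expands at least $N$ nodes outside the tree returned by $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Algorithm $B$ expands all of $U$, with one exception.
It first uses at most three expansions to test whether the formula has the shape
\[
\neg(\alpha\wedge\beta)\wedge\gamma .
\]
If so, it next expands the entire subtrees of $\beta$ and $\gamma$, and stops if both turn out to be false.

When $B$ stops early, the formula is false and its first conjunct is true.
Every certificate at $r$ is then a disproof through $\gamma$.
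So in all cases $B$ finds \emph{every} certificate at $r$, including a cheapest one.
In a fully expanded subtree, induction with~\eqref{eq:finite} and~\eqref{eq:update} shows that false nodes have infinite $\MPN$ and true nodes have infinite $\MDN$.
Applied to $U$, or to the subtree of $\gamma$, this shows that $r$ is solved.
This proves the first property.

For the second, the cost is given by $k=0$, $A_\wedge(X)=\sum X$ and $A_\Box(\cdot,X)=1+\sum X$.
Take states $q,q_1,\dots,q_N$, all labelled by $p$.
Let $\delta(q,a)=\{q_1,\dots,q_N\}$ and $\delta(q,b)=\{q\}$, with no other transitions.
The input is $(q,\neg(\alpha\wedge\beta)\wedge\gamma)$, where
\[
\alpha=\Box_a p,\qquad \beta=\Box_b\Box_b\neg p,\qquad \gamma=\Box_b\Box_b\Box_b\neg p .
\]
Both $\beta$ and $\gamma$ are false at $q$.
So $B$ stops after $3+4+5=12$ expansions, and its tree contains no child of $\alpha$.

The initial pairs $(\MPN,\MDN)$ are $(1,1)$ for $\alpha$, $(1,2)$ for $\beta$, $(1,3)$ for $\gamma$, and $(1,2)$ for $\neg(\alpha\wedge\beta)$.
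MPS must therefore select the negation at the root, since $2<3$, and $\alpha$ at the inner conjunction, since $1<2$.
The pair of $\alpha$ remains $(1,1)$ as long as one of its $N$ children is unexpanded, so until then neither comparison changes.
Hence MPS expands all $N$ children of $\alpha$, whatever the tie-breaking.
\qed
\end{proof}

The step that fails in~\cite{Saffidine2012} is the remark just before its Theorem~3.
It claims that MPS can be steered to stay inside any solved tree whose finite root number equals the cost of its (dis)proof.
In the tree returned by $B$ above, both quantities equal $3$.

\section{Conclusion and Discussion}

The minimality of MPS comes from two facts.
Effort numbers are always lower bounds, and the iteration that solves a node turns one of them, without changing it, into the cost of an actual (dis)proof.
The initial estimates enter only through Lemma~\ref{lem:initial}.
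Theorems~\ref{thm:correctness} and~\ref{thm:minimality} therefore also hold for any other estimates satisfying that lemma, including estimates that depend on the state.

Minimality of the output does not extend to the amount of exploration.
To rule out a cheap proof of a conjunction it is enough to refute one conjunct, and the conjunct that looks cheapest to refute may be true.
We have not determined for which restricted classes of formulas or competitors an optimality theorem can be recovered.

\begin{thebibliography}{6}

\bibitem{Allis1994}
Allis, L.V., van der Meulen, M., van den Herik, H.J.:
Proof-number search.
Artificial Intelligence 66(1), 91--124 (1994)

\bibitem{Gao2021}
Gao, C.:
On AO*, proof number search and minimax search.
arXiv:2103.16692 (2021)

\bibitem{Martelli1973}
Martelli, A., Montanari, U.:
Additive AND/OR graphs.
In: IJCAI 1973, pp. 1--11 (1973)

\bibitem{Nagai2002}
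Nagai, A.:
Df-pn algorithm for searching AND/OR trees and its applications.
Ph.D. thesis, University of Tokyo (2002)

\bibitem{Pearl1984}
Pearl, J.:
Heuristics: Intelligent Search Strategies for Computer Problem Solving.
Addison-Wesley (1984)

\bibitem{Saffidine2012}
Saffidine, A.:
Minimal proof search for modal logic K model checking.
arXiv:1207.1832 (2012). Shorter version in JELIA 2012. Statement numbers refer to the arXiv version

\end{thebibliography}

\end{document}
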